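# When Test Functions Suffice: A Short Proof of Rate Separation and Uniform Sampling under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Shen, Hsieh and He showed that the score of Gaussian-smoothed manifold data carries the **manifold** at order $\sigma^{-2}$ and the **density** at order one. Their main theorem says that Langevin dynamics with a tempered, inaccurate and possibly non-gradient score samples the **uniform distribution** on the manifold as $\sigma\to0$. Its proof assumes a WKB expansion of the stationary density and matches it at three orders. We give a short proof that never computes the stationary density. It has three steps: i) one rescaled integral gives the expansion of the log-density and of its gradient; ii) one test function bounds the distance to the manifold; and iii) a second test function, constant along normals, identifies the limit. The WKB ansatz, uniqueness of the stationary distribution and $C^2$ regularity of the data density are not needed. We also prove the accompanying theorems on scale separation and Bayesian inverse problems.

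## 1 Introduction

*Score-based samplers* access a data measure $\mu$ on $\mathbb R^d$ through its smoothed versions

$$
\mu_\sigma=\operatorname{law}(\gamma X+\sigma Z),\qquad X\sim\mu,\quad Z\sim\mathcal N(0,I)\ \text{ independent}. \tag{1}
$$

Here $\gamma=1$ in the variance-exploding (VE) case and $\gamma=\sqrt{1-\sigma^2}$ in the variance-preserving (VP) case. Write $p_\sigma$ for the density of $\mu_\sigma$ and $s^*=\nabla\log p_\sigma$ for its score.

Suppose that $\mu$ lives on a manifold $\mathcal M$. Li, Shen, Hsieh and He (2025), cited below as LSHH, expand $\log p_\sigma$ for small $\sigma$ and find that $\mathcal M$ is far easier to recover than $\mu$. They then study the *Tempered Score* (TS) Langevin dynamics

$$
dX_t=\sigma^\alpha s(X_t,\sigma)\,dt+\sqrt2\,dW_t,\qquad 0<\alpha<2, \tag{2}
$$

where $s$ estimates $s^*$. Their Theorem 5.2, which we call the main theorem, states that the stationary distribution tends to the uniform distribution on $\mathcal M$. The error $s-s^*$ may diverge, and $s$ need not be a gradient.

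Their proof uses two quantitative Laplace estimates, a WKB ansatz matched at three orders, two computations in tubular coordinates, the strong maximum principle and an extension of a theorem of Hwang (1980).

Our proof rests on one observation: **the singular part of the drift does not act on functions that are constant along normals, and on $\mathcal M$ the Euclidean Laplacian of such a function is its Laplace–Beltrami image.** Apart from calculus and Itô's formula, we use only the tubular neighborhood theorem and the classical theory of Poisson's equation on a compact manifold. No result of LSHH is used.

The theorems are numbered as in LSHH.

- Theorem 3.1 is their expansion of $\log p_\sigma$. Under the same hypotheses we obtain it in $C^1$, so the score needs no separate estimate.
- Theorem 5.2 is the main theorem, with the WKB form, uniqueness and the $C^2$ condition removed from its hypotheses.
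- Theorems 4.1, 5.1 and 6.1 are their results on scale separation, gradient oracles and posterior sampling.

Theorems 5.2 and 6.1 are stated for connected $\mathcal M$. LSHH leave this condition out of their statements, but their maximum principle step needs it, and Appendix C shows that the statements are false without it. The entire proof of the main theorem is in Appendices A and B.1–B.3.

### 1.1 Related Work

**Small-noise behavior of the score.** The singular term was studied by Lu et al. (2023) and Liu et al. (2025). After LSHH, score expansions were given by Li and Yao (2026) for uniform data and by Huang et al. (2026) for $C^4$ densities; see also Sakamoto and Sakamoto (2026). The form of the expansion is therefore known, and our proof of it is a version of Laplace's method. The saving comes from treating $\sigma=0$ as an ordinary parameter value, which makes remainder estimates unnecessary.

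**Diffusions forced onto a manifold.** The idea of cancelling a large drift by composing with the limit map of its flow is that of Katzenberger (1991); see also Funaki and Nagai (1993). It appears in constrained sampling in Ciccotti et al. (2008), Sharma and Zhang (2020) and Hartmann et al. (2025). Katzenberger's theorem concerns trajectories. We apply his cancellation directly to the stationary equation and need no limit theorem for processes.

**Stationary measures through test functions.** Moment bounds from truncated Lyapunov functions are standard (Bogachev et al., 2015). Huang et al. (2018) and Ji et al. (2019) use Lyapunov functions to prove concentration near local attractors. Comparing stationary measures through a Poisson equation is the generator form of Stein's method (Barbour, 1990; Mattingly et al., 2010). Our contribution is to combine these devices so that they replace the WKB analysis. We know of no earlier proof of the main theorem other than that of LSHH.

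## 2 Preliminaries and Notation

The following two assumptions are those of LSHH and hold throughout.

**Assumption 2.1 (Manifold).** $\mathcal M\subset\mathbb R^d$ is a compact embedded $C^4$ submanifold of dimension $n$ without boundary.

**Assumption 2.2 (Density).** $\mu=\rho\,d\mathcal M$, where $d\mathcal M$ is the Riemannian volume and $\rho\in C^1(\mathcal M)$ is positive.

**Local coordinates and the tube.** In a chart $\Phi:U\to\mathcal M$ with metric $g$, the Lebesgue density of $\mu$ is $p_{\rm data}=(\rho\circ\Phi)\sqrt{\det g}$. Put

$$
d_{\mathcal M}(x)=\tfrac12\operatorname{dist}(x,\mathcal M)^2,\qquad T=\{x:\operatorname{dist}(x,\mathcal M)<\epsilon\}.
$$

We fix $\epsilon$ so that the tubular neighborhood theorem applies to a slightly larger tube, and write $P$ for the nearest-point projection there.

Let $\nu$ be the normalized volume of $\mathcal M$, and let $\nu_w$ be the probability measure proportional to $e^{-w}d\mathcal M$. Positive constants $c,C$ may change from line to line and do not depend on $\sigma$. As in the proofs of LSHH, $L^\infty$ bounds on scores are read as suprema.

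### 2.1 The Smoothed Density

Define $I_\sigma$ on $\mathbb R^d$ by

$$
p_\sigma(x)=(2\pi\sigma^2)^{-(d-n)/2}\,e^{-d_{\mathcal M}(x)/\sigma^2}\,I_\sigma(x). \tag{3}
$$

Expanding $|x-\gamma y|^2$ in the Gaussian kernel gives the exact formula

$$
I_\sigma(x)=(2\pi\sigma^2)^{-n/2}\int_{\mathcal M}e^{-Q(x,y)/\sigma^2}A_\sigma(x,y)\,\mu(dy),
\qquad Q(x,y)=\tfrac12|x-y|^2-d_{\mathcal M}(x)\ge0, \tag{4}
$$

where

$$
A_\sigma=1\quad\text{(VE)},\qquad A_\sigma(x,y)=\exp\Big(\frac{|y|^2}{2}-\frac{\langle x,y\rangle}{1+\gamma}\Big)\quad\text{(VP)}.
$$

In both cases $A_\sigma(x,y)$ is positive and smooth in $(\sigma,x,y)$ for $0\le\sigma\le\frac12$. We can therefore treat the two cases together.

### 2.2 Stationary Distributions

Let $\pi$ be a stationary distribution of $dX_t=b(X_t)\,dt+\sqrt2\,dW_t$, where $b$ is Borel and bounded on $T$. With $L=\Delta+b\cdot\nabla$, Itô's formula gives

$$
\int LF\,d\pi=0\qquad\text{for every }F\in C_c^2(T). \tag{5}
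$$

This identity is all that we use about the dynamics.

## 3 Central Insight: One Rescaling Gives Both the Density and the Score

For a chart $\Phi$, let $\hat H(u,x)=\nabla_u^2\,\tfrac12|x-\Phi(u)|^2$, that is,

$$
\hat H(u,x)_{ij}=g_{ij}(u)+\langle\partial_i\partial_j\Phi(u),\Phi(u)-x\rangle .
$$

**Theorem 3.1.** *For $x\in\overline T$, take a chart $\Phi$ around $P(x)$ and put $a=\Phi^{-1}(P(x))$. Then*

$$
\log p_\sigma(x)=-\frac{d_{\mathcal M}(x)}{\sigma^2}+\log p_{\rm data}(a)-\frac{d-n}{2}\log(2\pi\sigma^2)+H(x)+R_\sigma(x),
$$

*where*

$$
H(x)=-\tfrac12\log\det\hat H(a,x)-
\begin{cases}0&\text{(VE)},\\ \tfrac12\langle P(x),x-P(x)\rangle&\text{(VP)}.\end{cases}
$$

*The remainder $R_\sigma$ does not depend on the chart. Both $R_\sigma$ and $\nabla R_\sigma$ tend to zero uniformly on $\overline T$ as $\sigma\to0$. In particular,*

$$
s^*(x,\sigma)=-\sigma^{-2}\nabla d_{\mathcal M}(x)+O(1)\qquad\text{uniformly on }\overline T. \tag{6}
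$$

The proof (Appendix B.2) centers the integral (4) at $P(x)$ and rescales it by $\sigma$. No negative power of $\sigma$ remains after this substitution, so differentiating in $x$ costs nothing.

## 4 Scale Separation: Support versus Density

Call a compact set $K\supset T$ *admissible* if, for some $\ell<\infty$, any two of its points are joined by a path in $K$ of length at most $\ell$.

**Assumption 4.1.** $K$ is admissible, the probability densities $\pi_\sigma$ are positive and $C^1$ on $K$, and $\pi_\sigma(K)\to1$.

**Theorem 4.1.** *Under Assumption 4.1, put $E_\sigma=\sup_K|\nabla\log\pi_\sigma-s^*|$.*

1. *If $E_\sigma=o(\sigma^{-2})$, then $\pi_\sigma\{\operatorname{dist}(\cdot,\mathcal M)>\delta\}\to0$ for every $\delta>0$.*
2. *Every probability measure on $\mathcal M$ with a $C^1$ density is the weak limit of such a family with $E_\sigma=\Omega(1)$. If its density is positive, one can take $E_\sigma=\Theta(1)$.*
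3. *If $E_\sigma=o(1)$, then $\pi_\sigma\to\mu$ weakly.*

The proof (Appendix B.4) compares $\pi_\sigma$ directly with $p_\sigma$ and needs no expansion.

## 5 Geometric Learning: The Uniform Limit without WKB

Put $\theta=\sigma^{2-\alpha}$. LSHH assume a score error $o(\sigma^\beta)$ with $\max\{-\beta,0\}<\alpha<2$. Such an error is $o(\sigma^{-\alpha})$, which is the condition we use.

**Warm-up: gradient oracles.** If $s=-\nabla f_\sigma$, the stationary density of (2) is $\tilde\pi_\sigma\propto e^{-\sigma^\alpha f_\sigma}$.

**Theorem 5.1.** *Let $0<\alpha<2$. Suppose that these densities satisfy Assumption 4.1 and that $\sup_K|s-s^*|=o(\sigma^{-\alpha})$. Then $\tilde\pi_\sigma\to\nu$ weakly.*

The proof is in Appendix B.5. The general case does not depend on it.

**General oracles.** The local WKB assumption of LSHH has two parts. The first is the concentration condition $\tilde\pi_\sigma(T)\to1$. The second is the ansatz $\tilde\pi_\sigma\propto e^{-V/\theta}c_\theta$ on $T$, with $c_\theta$ convergent in $C^2$. We keep only the first.

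**Theorem 5.2 (Main theorem).** *Let $\mathcal M$ be connected and $0<\alpha<2$. Let $s(\cdot,\sigma)$ be Borel vector fields with*

$$
\sup_T|s(\cdot,\sigma)-s^*(\cdot,\sigma)|=o(\sigma^{-\alpha}). \tag{7}
$$

*Let $\tilde\pi_\sigma$ be any stationary distributions of (2) with $\tilde\pi_\sigma(T)\to1$. Then, as $\sigma\to0$, $\tilde\pi_\sigma$ converges weakly to the uniform distribution $\nu$ on $\mathcal M$.*

By (6) and (7), the drift on $T$ is $-\theta^{-1}\nabla d_{\mathcal M}+o(1)$. Its large part annihilates every function $\varphi\circ P$, but we must cut such a function off before inserting it in (5). The cutoff costs at most $C\theta^{-1}\int_Td_{\mathcal M}^2\,d\tilde\pi_\sigma$, and testing with $d_{\mathcal M}^2$ shows that this is $O(\theta)$. In the limit, every $\Delta_{\mathcal M}\varphi$ therefore has mean zero, a property that characterizes $\nu$. Appendices B.1 and B.3 give the details.

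## 6 Bayesian Inverse Problems with the Uniform Prior

Let $v$ be a negative log-likelihood. As in the appendix of LSHH, $C^1$ regularity on the tube is understood up to its boundary.

**Theorem 6.1.** *Let $\mathcal M$, $\alpha$ and $s$ be as in Theorem 5.2, and let $v$ be $C^1$ on $\overline T$. Let $\tilde\pi_\sigma$ be any stationary distributions of*

$$
dX_t=\big(-\nabla v(X_t)+\sigma^\alpha s(X_t,\sigma)\big)\,dt+\sqrt2\,dW_t
$$

*with $\tilde\pi_\sigma(T)\to1$. Then $\tilde\pi_\sigma$ converges weakly to $\nu_v\propto e^{-v}d\mathcal M$.*

The proof (Appendix B.6) uses the same two test functions.

## 7 Conclusion

The uniform limit of TS Langevin dynamics follows from the stationarity identity and the bound (6). Reversibility and the shape of the stationary density play no role.

**Limitations and future work.** a) Like LSHH, we assume that the stationary mass concentrates in the tube, since the error bound leaves the drift unrestricted elsewhere. b) Score errors are measured in the supremum norm. c) We do not treat mixing times or discretization.

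## Appendix A. Additional Notation and Preliminaries

We quote two textbook facts. Neither involves a small parameter.

**Tubular neighborhoods** (see Leobacher and Steinicke, 2021). The map $(y,z)\mapsto y+z$ is a $C^3$ diffeomorphism from the sufficiently short normal vectors of $\mathcal M$ onto a tube around $\mathcal M$. On this tube $P(y+z)=y$ and $\nabla d_{\mathcal M}(x)=x-P(x)$. In particular, $P$ is $C^3$ and $|\nabla d_{\mathcal M}|^2=2d_{\mathcal M}$.

**Poisson's equation.** Let $\mathcal M$ be connected, $w\in C^2(\mathcal M)$ and $f\in C^1(\mathcal M)$. There is $\varphi\in C^2(\mathcal M)$ with

$$
\Delta_{\mathcal M}\varphi-\nabla_{\mathcal M}w\cdot\nabla_{\mathcal M}\varphi=f-\int f\,d\nu_w. \tag{8}
$$

It satisfies $\|\nabla_{\mathcal M}\varphi\|_\infty\le C\|f\|_\infty$, where $C$ depends only on $\mathcal M$ and a bound for $\|w\|_{C^1}$.

Indeed, the Poincaré inequality and the Lax–Milgram lemma give a mean-zero weak solution with $\|\varphi\|_{H^1}\le C\|f\|_\infty$. In charts, Theorems 8.8 and 9.19 of Gilbarg and Trudinger (2001) give $C^2$ regularity, and their Theorems 8.24 and 8.32 give the gradient bound. The main theorem uses only existence, with $w=0$.

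**Normal extensions.** Fix $\chi\in C_c^\infty(T)$ with $0\le\chi\le1$ and $\chi=1$ near $\mathcal M$. For $\varphi\in C^2(\mathcal M)$, put

$$
F_\varphi=\chi\cdot(\varphi\circ P)\in C_c^2(T).
$$

Then

$$
\nabla d_{\mathcal M}\cdot\nabla F_\varphi=0\ \text{ near }\mathcal M,\qquad
\nabla F_\varphi=\nabla_{\mathcal M}\varphi\ \text{ and }\ \Delta F_\varphi=\Delta_{\mathcal M}\varphi\ \text{ on }\mathcal M. \tag{9}
$$

To see this, note that near $\mathcal M$ the function $F_\varphi$ is constant along normal segments. This gives the first two identities and shows that $\nabla^2F_\varphi(z,z)=0$ on $\mathcal M$ for normal $z$. A geodesic $\xi$ of $\mathcal M$ has normal acceleration, so $(\varphi\circ\xi)''=\nabla^2F_\varphi(\xi',\xi')$. Summing over an orthonormal basis of tangent and normal vectors gives the third identity.

## Appendix B. Proofs of Main Theorems

### B.1 A General Lemma: Two Test Functions

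**Lemma B.1.** *Let $\pi_\theta$ be probability measures satisfying (5) with*

$$
b=-\theta^{-1}\nabla d_{\mathcal M}+r_\theta\quad\text{on }T,
$$

*where $\sup_T|r_\theta|$ is bounded in $\theta$. Suppose that $\pi_\theta(T)\to1$ as $\theta\to0$. Then:*

*(a) $\limsup_{\theta\to0}\big|\int G\,d\pi_\theta\big|\le\max_{\mathcal M}|G|$ for every bounded continuous $G$ on $\mathbb R^d$;*

*(b) $\int(\Delta F_\varphi+r_\theta\cdot\nabla F_\varphi)\,d\pi_\theta\to0$ for every $\varphi\in C^2(\mathcal M)$.*

*Proof.* **First test function.** Put $D=d_{\mathcal M}^2$ and $t_*=\epsilon^4/4$, so that $T=\{D<t_*\}$. Since $|\nabla d_{\mathcal M}|^2=2d_{\mathcal M}$, we have on $T$

$$
LD=-\frac4\theta D+d_{\mathcal M}\big(4+2\Delta d_{\mathcal M}+2r_\theta\cdot\nabla d_{\mathcal M}\big)\le-\frac4\theta D+C\sqrt D .
$$

Let $\eta:\mathbb R\to[0,1]$ be smooth, nonincreasing and zero on a neighborhood of $[t_*,\infty)$. Put $\psi(t)=-\int_t^\infty\eta$. Then $\psi(D)\in C_c^2(T)$, so (5) gives

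$$
0=\int_T\big(\eta(D)\,LD+\eta'(D)|\nabla D|^2\big)\,d\pi_\theta\le\int_T\eta(D)\,LD\,d\pi_\theta .
$$

Keep $\theta$ fixed and let $\eta\to1$ pointwise on $[0,t_*)$. Since $LD$ is bounded on $T$, we get $\int_TLD\,d\pi_\theta\ge0$. By Cauchy–Schwarz, $\frac4\theta\int_TD\,d\pi_\theta\le C\big(\int_TD\,d\pi_\theta\big)^{1/2}$. Hence

$$
\int_TD\,d\pi_\theta\le C\theta^2. \tag{10}
$$

For every $\delta>0$, Markov's inequality now gives

$$
\pi_\theta\{\operatorname{dist}(\cdot,\mathcal M)\ge\delta\}\le\pi_\theta(T^c)+C\theta^2\delta^{-4}\to0 .
$$

Since $\mathcal M$ is compact, (a) follows.

**Second test function.** By (9), the bounded function $\nabla d_{\mathcal M}\cdot\nabla F_\varphi$ vanishes near $\mathcal M$. Its absolute value is therefore at most $C_\varphi D$ on $T$. By (5) and (10),

$$
\Big|\int(\Delta F_\varphi+r_\theta\cdot\nabla F_\varphi)\,d\pi_\theta\Big|
=\frac1\theta\Big|\int_T\nabla d_{\mathcal M}\cdot\nabla F_\varphi\,d\pi_\theta\Big|\le C\,C_\varphi\,\theta .
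$$

This proves (b). ∎

### B.2 Proof of Theorem 3.1

By (3), it suffices to show that $I_\sigma$ converges in $C^1$ to the positive function

$$
I_0(x)=\frac{A_0(x,P(x))\,p_{\rm data}(a)}{\sqrt{\det\hat H(a,x)}},
$$

and then take logarithms. The limit is automatically independent of the chart. Since $\overline T$ is compact, we may work near one point $x_0\in\overline T$.

**Localization.** Put $y_0=P(x_0)$ and choose a chart with $\Phi(0)=y_0$. The matrix $\hat H(0,y_0+t(x_0-y_0))$ is affine in $t$ and equals $g(0)\succ0$ at $t=0$. It is positive semidefinite for some $t>1$, because $y_0$ is still the nearest point there. Hence $\hat H(0,x_0)\succ0$.

Shrink $U$ to a small ball about $0$. Choose $\zeta\in C^1(\mathcal M)$ with compact support in $\Phi(U)$ and $\zeta=1$ near $y_0$. The function $Q(x_0,\cdot)$ vanishes only at $y_0$. By continuity, there is a closed ball $N$ about $x_0$ such that

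$$
\hat H\succeq cI\ \text{ on }U\times N,\qquad Q\ge c\ \text{ on }N\times\operatorname{supp}(1-\zeta).
$$

In particular $\zeta\circ P=1$ on $N$. The part of (4) weighted by $1-\zeta$ is $O(\sigma^{-n-2}e^{-c/\sigma^2})$ in $C^1(N)$, so it can be discarded.

**Rescaling.** For $x\in N$, the function $u\mapsto Q(x,\Phi(u))$ has its minimum $0$ at $a=a(x)=\Phi^{-1}(P(x))$. Taylor's formula on the ball $U$ gives

$$
Q(x,\Phi(u))=\tfrac12(u-a)^{\top}B(x,u)(u-a),\qquad
B(x,u)=2\int_0^1(1-t)\,\hat H(a+t(u-a),x)\,dt\succeq cI .
$$

Put $G_\sigma(x,u)=A_\sigma(x,\Phi(u))\,\zeta(\Phi(u))\,p_{\rm data}(u)$. Substituting $u=a(x)+\sigma z$ turns the part of (4) weighted by $\zeta$ into

$$
(2\pi)^{-n/2}\int_{\mathbb R^n}\exp\Big(-\tfrac12z^{\top}B\big(x,a(x)+\sigma z\big)z\Big)\,G_\sigma\big(x,a(x)+\sigma z\big)\,dz, \tag{11}
$$

where the integrand is zero if $a(x)+\sigma z\notin U$.

The functions $a$, $B$ and $G_\sigma$ are $C^1$ with bounded derivatives, and $G_\sigma$ vanishes for $u$ outside a fixed compact subset of $U$. Thus the integrand and its $x$-gradient are continuous in $(\sigma,x)\in[0,\frac12]\times N$, and both are bounded by $C(1+|z|^2)e^{-c|z|^2/2}$.

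By dominated convergence, (11) and its $x$-gradient are continuous on the compact set $[0,\frac12]\times N$. They therefore converge uniformly on $N$ to their values at $\sigma=0$. Since $B(x,a)=\hat H(a,x)$, the integral at $\sigma=0$ is Gaussian and equals $I_0(x)$. ∎

### B.3 Proof of Theorem 5.2

By (6) and (7), the drift of (2) on $T$ is $-\theta^{-1}\nabla d_{\mathcal M}+r_\theta$, where $\theta=\sigma^{2-\alpha}\to0$ and

$$
\sup_T|r_\theta|\le C\sigma^\alpha+\sigma^\alpha\sup_T|s-s^*|\to0 .
$$

Let $f\in C_c^\infty(\mathbb R^d)$, and solve $\Delta_{\mathcal M}\varphi=f-\int f\,d\nu$ on $\mathcal M$. By (9), the bounded continuous function

$$
G=f-\int f\,d\nu-\Delta F_\varphi
$$

vanishes on $\mathcal M$. Lemma B.1(a) gives $\int G\,d\tilde\pi_\sigma\to0$, and Lemma B.1(b) gives $\int\Delta F_\varphi\,d\tilde\pi_\sigma\to0$. Adding the two yields $\int f\,d\tilde\pi_\sigma\to\int f\,d\nu$. Since $\nu$ is a probability measure, this is weak convergence. ∎

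The main theorem is now proved. The rest of this appendix treats the accompanying results.

### B.4 Proof of Theorem 4.1

For a positive function $q$ on $K$, write $q^K=q\mathbf 1_K/\int_Kq$. If $|\nabla\log p-\nabla\log q|\le E$ on $K$, integration along paths bounds the oscillation of $\log(p/q)$ on $K$ by $\ell E$. Since $p^K$ and $q^K$ both have mass one,

$$
e^{-\ell E}q^K\le p^K\le e^{\ell E}q^K. \tag{12}
$$

By (1), $\mu_\sigma\to\mu$ weakly. For fixed $\delta$ and small $\sigma$, (1) also gives

$$
\mu_\sigma\{\operatorname{dist}(\cdot,\mathcal M)>\delta\}\le\mathbb P(\sigma|Z|>\delta/2)\le Ce^{-c/\sigma^2}.
$$

In particular $\mu_\sigma(K)\to1$.

*Part 1.* By (12), the mass in question is at most $\pi_\sigma(K^c)+Ce^{\ell E_\sigma-c/\sigma^2}$, which tends to zero.

*Part 2.* Let the target be $\hat\rho\,d\mathcal M$, and put

$$
k=\chi\cdot\big((\hat\rho/\rho)\circ P+d_{\mathcal M}\big)+1-\chi .
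$$

This bounded $C^1$ function equals $\hat\rho/\rho$ on $\mathcal M$, is positive off $\mathcal M$, and has nonzero gradient somewhere in $T$. The densities $\pi_\sigma\propto(k+\sigma)p_\sigma$ satisfy Assumption 4.1 and converge weakly to $k\mu=\hat\rho\,d\mathcal M$. Their error $E_\sigma=\sup_K|\nabla k|/(k+\sigma)$ is bounded away from zero. It is also bounded above if $\hat\rho>0$.

*Part 3.* By (12), $\|\pi_\sigma^K-p_\sigma^K\|_{L^1}\to0$. Both $\pi_\sigma(K)$ and $\mu_\sigma(K)$ tend to one, so $\pi_\sigma$ has the same weak limit as $\mu_\sigma$. ∎

### B.5 Proof of Theorem 5.1

By (12), it suffices to find the weak limit of $(p_\sigma^{\sigma^\alpha})^K$.

Formula (4) gives $c\sigma^n\le I_\sigma\le C\sigma^{-n}$ on $K$. The upper bound holds because $Q\ge0$. For the lower bound, integrate only over the $y$ within distance $\sigma^2$ of a nearest point to $x$. This set has $\mu$-mass at least $c\sigma^{2n}$, and $Q\le C\sigma^2$ on it.

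Thus $I_\sigma^{\sigma^\alpha}\to1$ uniformly on $K$, and by (3) it suffices to treat $(e^{-d_{\mathcal M}/\theta})^K$. Let $J$ be the Jacobian of $(y,z)\mapsto y+z$, viewed as a function on $\overline T$. It is continuous and equals $1$ on $\mathcal M$. For continuous $f$,

$$
\int_K\frac{f\,e^{-d_{\mathcal M}/\theta}}{(2\pi\theta)^{(d-n)/2}}\,dx
=\int_{\mathcal M}\int_{|z|<\epsilon/\sqrt\theta}(fJ)(y+\sqrt\theta z)\,\frac{e^{-|z|^2/2}}{(2\pi)^{(d-n)/2}}\,dz\,d\mathcal M(y)+o(1).
$$

Here $z$ runs over the normal space at $y$, and the $o(1)$ is the exponentially small contribution of $K\setminus T$. By dominated convergence the right side tends to $\int f\,d\mathcal M$. Dividing by the case $f=1$ finishes the proof. ∎

### B.6 Proof of Theorem 6.1

Lemma B.1 now applies with $r_\theta=-\nabla v+o(1)$. Fix $f\in C_c^\infty(\mathbb R^d)$ and $0<\delta<1$. Choose $w\in C^2(\mathcal M)$ with $\|w-v\|_{C^1(\mathcal M)}\le\delta$, and let $\varphi$ solve (8). By (9), the bounded continuous function

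$$
G=f-\int f\,d\nu_w-\big(\Delta F_\varphi-\nabla v\cdot\nabla F_\varphi\big)
$$

equals $\nabla_{\mathcal M}(v-w)\cdot\nabla_{\mathcal M}\varphi$ on $\mathcal M$. Hence $\max_{\mathcal M}|G|\le C\delta$, with $C$ independent of $\delta$. The two parts of Lemma B.1 give

$$
\limsup_{\sigma\to0}\Big|\int f\,d\tilde\pi_\sigma-\int f\,d\nu_w\Big|\le C\delta .
$$

As $\delta\to0$ we have $\int f\,d\nu_w\to\int f\,d\nu_v$, and the theorem follows. ∎

## Appendix C. Connectedness Is Necessary

The following example has a disconnected manifold, meets the other hypotheses of the main theorem of LSHH, and has a non-uniform limit.

Let $\mathcal M\subset\mathbb R^2$ be the two unit circles centered at $(\pm3,0)$, with uniform data and VE smoothing. Take $\alpha=1$, $\epsilon=\frac12$ and the admissible set $K=\overline T\cup([-2,2]\times\{0\})$.

Let $\chi_1$ be a smooth cutoff that equals $1$ near $\overline T$ and is supported in the tube of radius $\frac34$. Put $q_\sigma=p_\sigma I_\sigma^{-\chi_1}$. Then $q_\sigma\propto e^{-d_{\mathcal M}/\sigma^2}$ on $T$. Theorem 3.1, applied to the larger tube, gives $\nabla\log q_\sigma=s^*+O(1)$ on $\mathbb R^2$.

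Let $h=h(x_1)$ be smooth, with $h=0$ for $x_1\le-1$ and $h=1$ for $x_1\ge1$. Let $\kappa\in C_c^\infty(\mathbb R)$ satisfy $\kappa(0)=1$. Define

$$
\pi_\sigma\propto e^h(q_\sigma)^\sigma,\qquad
\Psi=-x_2\,\kappa(x_2)\,h'(x_1)\,\pi_\sigma(x_1,0),\qquad
j=(\partial_2\Psi,-\partial_1\Psi),\qquad
\sigma s=\nabla\log\pi_\sigma+\frac{j}{\pi_\sigma}.
$$

Since $\operatorname{div}j=0$, the density $\pi_\sigma$ solves the stationary Fokker–Planck equation of (2). For fixed $\sigma$, the drift is smooth and differs from $-x/\sigma$ by a bounded field, so $\pi_\sigma$ is the unique stationary distribution.

On $K$ we have $j=-\pi_\sigma\nabla h$, and hence $s=s^*+O(1)$. The error bound of LSHH thus holds with $\beta=-\frac12$. On $T$ we have the exact WKB form $\pi_\sigma\propto e^he^{-d_{\mathcal M}/\sigma}$. Finally, $(q_\sigma)^\sigma\le Ce^{-d_{\mathcal M}/\sigma}$ everywhere, with a matching lower bound on $T$, so $\pi_\sigma(T)\to1$.

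By symmetry, the limit gives the two congruent circles masses in the ratio $1:e$. It is therefore not uniform.
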